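# Budget as Time: A Short Analysis of Adaptive Influence Maximization with Limited Access

Claude

*Autonomous unpublished manuscript*

## Abstract

In influence maximization with limited access, a company recruits agents from a small accessible set and then offers discounts to their neighbors. Feng et al. state three guarantees for adaptive greedy policies in this model. Each has the form $1-e^{-\alpha(B_1-1)/B_1}$, where $B_1$ is the recruiting budget and $\alpha$ measures the quality of the allocation among neighbors. Their headline ratio tends to $0.469$.

We give one short argument that treats spent budget as time and uses no outside approximation theorem. It proves their Theorem 3 as stated. **Their Theorems 2 and 4 are false for the policies as printed**, and we give deterministic counterexamples. The fault lies in the instruction that discards an agent after recruitment. With that instruction removed, our argument proves all three guarantees with their original constants. With it kept, the argument gives the asymptotically tight ratios for those two policies, $1/2$ and $0.387\ldots$.

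## 1 Introduction

A viral marketing campaign can rarely approach every user of a social network. It starts from known customers and reaches more influential people through them. Feng, Fu, Jiang, Zhang, Wang, Tang and Chen [1] model this in two stages. A discount recruits an *agent*, further discounts seed the agent's neighbors, and the cascade is observed before the next agent is chosen.

Their main result, Theorems 2–4 of [1], bounds the performance of three greedy policies. The proof combines a coupling argument for adaptive submodularity, an induction comparing greedy with a relaxed policy, the Golovin–Krause theorem with costs, and two cited knapsack theorems. Any proof must deal with two difficulties.

**Random Costs:** Both the price of an agent and the identity of the next agent are random. We compare the policies at each amount of money spent. This yields one differential inequality, which also handles the knapsack problems in stage 2.

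**Commitment:** An agent offers a choice among many allocations, and the printed policies make that choice only once. An optimal policy may use the same agent differently. The analysis in [1] overlooks this loss.

Write $\tau=(B_1-1)/B_1$ and $\beta=1-1/e$. Our contributions are as follows.

- For the policies as printed, we prove the ratio $\alpha\tau/(1+\alpha\tau)$. This implies Theorem 3 of [1].
- For the same policies with recruited agents kept available, we prove $1-e^{-\alpha\tau}$. This gives all three constants of [1].
- We refute Theorems 2 and 4 of [1] as printed, so a proof of those two statements requires some such change.

| Statement in [1] | Claimed ratio | Policy as printed | Agents kept available |
|---|---|---|---|
| Theorem 2 | $1-e^{-\tau}$ | false; $\tau/(1+\tau)$ holds | proved |
| Theorem 3 | $1-e^{-\beta\tau/2}$ | proved | proved |
| Theorem 4 | $1-e^{-\beta\tau}$ | false; $\beta\tau/(1+\beta\tau)$ holds | proved |

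Section 2 reviews earlier work. Sections 3 and 4 fix the model and the problem, Section 5 states the results, and Section 6 concludes. The counterexamples and all proofs are in the supplementary material below.

## 2 Related Work

Kempe et al. [2] introduced the live-edge view of the independent cascade model. Seeman and Singer [3] studied seeding through neighbors. Golovin and Krause [4] developed adaptive submodularity, and our Lemma 1 is their comparison of two policies, proved directly for cascades. Tang and Yuan [5] obtained the exponent $(B_1-1)/B_1$ for one-stage discounts. We borrow their device of fixing the least acceptable discounts in advance. Huang et al. [6] analyzed adaptive seeding in approximately optimal batches.

When only one choice per group is allowed, greedy is known to behave differently. Fisher et al. [7] proved the ratio $1/2$ for matroids. Chekuri and Kumar [8] treated coverage with group budgets, and Golovin and Krause [9] proved $\alpha/(1+\alpha)$ for approximate adaptive greedy over a matroid. Our Theorem 1(b) is a budgeted counterpart of these results. Our examples combine the standard bad instances for matroid greedy and coverage greedy.

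The stage 2 routines go back to Wolsey [10], Khuller et al. [11] and Sviridenko [12]. The constant $\beta/(1+\beta)$ in Lemma 3 is due to Cohen and Katzir [13]. The proof we include follows Feldman et al. [14], who also use the differential inequality of Lemma 2. Baliga et al. [15] recently determined the exact ratio of the simpler routine, which we do not need. Al-Thani et al. [16] track an adaptive greedy ratio over continuous cost in a covering problem.

These ingredients are therefore not new. We add their combination into a direct analysis of the two-stage policies, and the correction of [1], which we have not seen elsewhere.

## 3 Model

The network is a finite directed graph $G=(V,E)$ with accessible users $X\subseteq V$. Each $u\in X$ gives access to a set $R_u\subseteq V\setminus X$ of neighbors, and these sets are disjoint. The discount rates form a finite set $D\subset(0,1]$ containing $1$.

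**The seeding model.** User $v$ accepts discount $c$ with probability $p_v(c)$. The function $p_v$ is smooth and nondecreasing, with $p_v(0)=0$ and $p_v(1)=1$. We give each user an independent uniform threshold $\theta_v\in(0,1]$, so that $v$ accepts exactly when $\theta_v\le p_v(c)$. For $u\in X$, let $d_u$ be the least rate in $D$ that $u$ accepts.

An *action* $y=(u,d)\in X\times D$ offers the discount $d(y)=d$ to $u$. A refusal costs nothing. After an acceptance, $d$ is charged to $B_1$ and the policy applies an allocation $C\in\mathcal C(y)$. Here $\mathcal C(y)$ is the set of discount vectors on $R_u$ with total at most a given budget $b(y)$. Entries lie in $[0,1]$ in the *discrete-continuous* setting and in $D\cup\{0\}$ in the *discrete-discrete* setting.

The pseudo-code of [1] uses $b(y)=B_2d(y)/B_1$, which keeps stage 2 within its total budget $B_2$. The analysis in [1] takes $b$ to depend on the agent alone. Our proofs allow any $b\ge0$.

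**The diffusion model.** Edges are live independently, with given probabilities. Neighbors who accept become seeds and influence everyone they can reach along live edges, including themselves. After each round, the policy sees the responses and the states of all edges leaving influenced users.

## 4 Problem Formulation

**Definition 1 (History).** A history $\psi$ is a record, of positive probability, of finitely many rounds. Its influenced set is $\sigma(\psi)$. Given $\psi$, let $\Delta(C|\psi)$ be the expected number of users that allocation $C$ would add to $\sigma(\psi)$. Put
$$m(y|\psi)=\max_{C\in\mathcal C(y)}\Delta(C|\psi).$$

**Definition 2 (Policy).** A policy chooses actions and allocations from its history and spends at most $B_1$ in stage 1. Its expected final spread is $\hat\sigma(\pi)$. It is *standard* if it recruits each agent at most once and uses an allocation from $\mathcal C(u,d_u)$ when it recruits $u$.

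Standard policies express the rules of [1, Section 4.2]: a recruited agent is not approached again, and her stage 2 budget is intrinsic to her. The optimal policies of [1] are thus standard. A policy *achieves ratio $\gamma$* if its expected spread is at least $\gamma$ times that of every standard policy. We even allow the competitor to know all the $d_u$.

As in the theorems of [1], expected gains are evaluated exactly. We assume $B_1>1$, since the claims are otherwise vacuous.

## 5 Adaptive Influence Maximization

### 5.1 Seeding Strategy

A stage 2 routine is *$\alpha$-approximate* if, for every $\psi$ and $y$, it returns $C_y\in\mathcal C(y)$ with $\Delta(C_y|\psi)\ge\alpha\,m(y|\psi)$. The greedy policy repeats the following steps while an undeleted action is affordable.

1. Probe an undeleted affordable action $y$ that maximizes $\Delta(C_y|\psi)/d(y)$.
2. If it is refused, delete $y$. Otherwise charge $d(y)$, apply $C_y$ and observe the cascade.
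3. After an acceptance, delete all actions of that agent.

This is Algorithm 3 of [1], which we call the *single-visit* version. The *revisiting* version omits step 3. It may return to an agent's neighbors and is charged again for doing so. Their thresholds do not change between visits. With $b(y)=B_2d(y)/B_1$, it still respects both budgets.

Two lemmas drive the analysis.

**Lemma 1.** *(i) If $\psi'$ extends $\psi$, then $\Delta(C|\psi')\le\Delta(C|\psi)$ for every $C$.*

*(ii) Run a policy $\pi^*$ from the start on the realization underlying $\psi$. Let $O$ be its list of accepted actions and $W$ its final influenced set. Then*
$$\mathbb E\big[|W|\bigm|\psi\big]\le|\sigma(\psi)|+\mathbb E\Big[\sum_{y\in O}m(y|\psi)\Bigm|\psi\Big].$$

**Lemma 2.** *Let $h$ be a step function, $H(s)=\int_0^sh$, and $K>0$. If $M\le H(s)+Kh(s)$ for $0\le s<t$, then $H(t)\ge(1-e^{-t/K})M$.*

**Theorem 1.** *Let $\pi$ be the greedy policy with an $\alpha$-approximate routine.*

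*(a) The revisiting version satisfies $\hat\sigma(\pi)\ge(1-e^{-\alpha\tau})\,\hat\sigma(\pi^*)$ for every policy $\pi^*$.*

*(b) The single-visit version satisfies $\hat\sigma(\pi)\ge\frac{\alpha\tau}{1+\alpha\tau}\,\hat\sigma(\pi^*)$ for every standard policy $\pi^*$.*

Theorems 2–4 below are numbered to match [1].

### 5.2 Discrete-Continuous Setting

Here [1] assumes that stage 2 is solved optimally, so $\alpha=1$.

**Theorem 2.** *With an optimal routine, the revisiting version achieves $1-e^{-\tau}$ and the single-visit version achieves $\tau/(1+\tau)$. For every even $B_1\ge4$, there is an instance on which the single-visit version fails to achieve $1-e^{-\tau}$.*

### 5.3 Discrete-Discrete Setting

Fix $\psi$ and $y=(u,d)$. An *item* $z\in R_u\times D$ costs its discount $d(z)$. A set $L$ of items is *feasible* if its total cost $d(L)$ is at most $b(y)$. It offers each user the largest of her discounts in $L$. Let $f(L)$ be the gain $\Delta(\cdot|\psi)$ of this allocation.

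The *completion* of a feasible set repeatedly adds, among the items that still fit, one with the largest marginal gain per cost. The two routines of [1] are the following.

- **GS** returns the better of the completion of $\emptyset$ and the best feasible singleton.
- **MGS** returns the best among the feasible sets of fewer than three items and the completions of feasible triples.

The loop in Algorithm 5 of [1] does not advance when its best item does not fit. We read it as skipping that item, as Algorithm 6 of [1] explicitly does.

**Lemma 3.** *GS is $\frac{\beta}{1+\beta}$-approximate, and MGS is $\beta$-approximate.*

**Theorem 3.** *With GS, both versions achieve $1-e^{-\beta\tau/2}$.*

**Theorem 4.** *With MGS, the revisiting version achieves $1-e^{-\beta\tau}$ and the single-visit version achieves $\beta\tau/(1+\beta\tau)$. For every even $B_1\ge6$, there is an instance on which the single-visit version fails to achieve $1-e^{-\beta\tau}$.*

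## 6 Conclusion and Future Work

Measuring progress by money spent gives one proof for all three greedy policies of [1]. It also locates the price of visiting each agent only once. As $B_1\to\infty$, the worst-case single-visit ratio is $1/2$ with an optimal routine and $(e-1)/(2e-1)$ with MGS. Revisiting restores the claimed $0.632$ and $0.469$. We leave open whether a different efficient single-visit policy can reach $0.469$.

---

# Supplementary Material

## S1 Seeding Examples

Both examples consist of $n$ disjoint copies of a gadget, with $B_1=B_2=2n$ and $b(y)=d(y)$. All edges are surely live. A user's *audience* is her set of out-neighbors, and audience members have no outgoing edges.

The gadget has two agents $u,u'$ with $d_u=d_{u'}=1$. Each therefore brings a stage 2 budget of $1$, and the policy can afford all agents. We have $a\in R_u$ and $R_{u'}=\{a'\}$. User $a$ has an audience of size $M+1$, and the audience of $a'$ consists of $M$ of these users.

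Suppose the routine at $u$ gives its whole budget to $a$. Then single-visit greedy recruits $u$ before $u'$, because $M+2>M+1$. Afterwards $u'$ adds only $a'$. **Greedy thus obtains $M+3$ per copy.**

### S1.1 Example for an Optimal Routine

Take $D=\{1\}$, $p_v(c)=c$ for all $v$, and $R_u=\{a,g\}$. Give $g$ a separate audience of size $M\ge2$. The initial gain at $u$ is $(M+2)c_a+(M+1)c_g$, whose unique maximizer under $c_a+c_g\le1$ is $c_a=1$. So greedy obtains $M+3$.

A competitor recruits $u'$ first and seeds $a'$. It then recruits $u$, where the optimal allocation now seeds $g$. It obtains $2M+2$, so the ratio tends to $1/2$ as $M\to\infty$. For $M=99$ the ratio is $0.51$, whereas $1-e^{-\tau}>0.52$ when $B_1\ge4$.

This example shows where the proof in [1] fails. The theorem it quotes from [4] requires the spread to be a function of the *set* of actions and the realization. Here the same two actions, each followed by optimal allocation, yield different spreads in different orders.

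### S1.2 Example for MGS

Take $k\ge6$, $D=\{1/k,1\}$ and $R_u=\{a,g_1,\dots,g_k,h_1,\dots,h_k\}$. The $g_i$ and $h_j$ surely accept $1/k$. The users $u,u',a,a'$ surely refuse it, and such refused probes cost nothing.

Add a separate set of users $\Omega=[k]\times[k-4]^k$, with coordinates $x_0,\dots,x_k$. The audience of $g_i$ is $\{x_0=i\}$, and that of $h_j$ is $\{x_j=1\}$. Put
$$N=|\Omega|,\qquad q=1-\frac1{k-4},\qquad M=k+\big\lceil(3/k+1-q^k)N\big\rceil.$$

Suppose $i\le3$ of the $g$'s and $j<k$ of the $h$'s are seeded. Another $g$ adds $1+Nq^j/k$ users. Another $h$ adds
$$1+Nq^j\,\frac{k-i}{k(k-4)},$$
which is larger. Hence the completion of any feasible triple adds only $h$'s.

Every candidate of MGS other than $\{(a,1)\}$ therefore seeds at most $k$ users, including at most three $g$'s and not $a$. Its value is at most $M$. So MGS selects $a$, and greedy obtains $M+3$.

A competitor seeds $a'$ through $u'$ and all the $g_i$ through $u$. It obtains $M+1+N+k$. As $k\to\infty$, we have $M/N\to\beta$, so the ratio tends to $\beta/(1+\beta)<0.388$. In contrast, $1-e^{-\beta\tau}>0.409$ when $B_1\ge6$.

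The limits in the two examples equal $\alpha/(1+\alpha)$. Thus Theorem 1(b) is tight for both routines as $B_1\to\infty$.

## S2 Missing Proofs

Throughout, we condition on the thresholds of $X$ and on any internal randomness of the policies. These are independent of everything else, and the bounds survive averaging over them. Every $d_u$ is now a constant, and each policy has finitely many possible runs.

### S2.1 Proof of Lemma 1

(i) No live edge leaves the set $\sigma(\psi)$. So the users added by $C$ are those reachable in $G-\sigma(\psi)$ from uninfluenced users who accept.

Given $\psi$, the edges of this graph and the thresholds of its stage 2 users remain independent. The edges keep their original probabilities. The threshold of $v$ is uniform on $(r_v,1]$, where $r_v$ is the largest $p_v(c)$ over discounts $c$ she has refused, or $0$ if there are none. Extending $\psi$ can only delete vertices and raise the $r_v$. Neither increases the expected reach.

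(ii) Let $\chi$ be a history of $\pi^*$, compatible with $\psi$, at which it plays an accepted action $y$ with allocation $C$. Listing the rounds of $\chi$ after those of $\psi$ gives a history $\psi\chi$ with influenced set $\sigma(\psi)\cup\sigma(\chi)$. Given $\psi$ and $\chi$, this round adds in expectation
$$\Delta(C|\psi\chi)\le\Delta(C|\psi)\le m(y|\psi)$$
users to $W\setminus\sigma(\psi)$. Multiply by $\Pr(\chi\mid\psi)$ and sum over $\chi$. ∎

### S2.2 Proof of Lemma 2

The function $e^{s/K}(M-H(s))$ is continuous. Outside finitely many points, its derivative is $e^{s/K}(M-H(s)-Kh(s))/K\le0$. Compare its values at $0$ and $t$. ∎

### S2.3 Proof of Theorem 1

Let $T=B_1-1$. Lay the accepted rounds of $\pi$ end to end, starting from $0$, with action $y$ occupying a half-open interval of length $d(y)$. For $s$ in that interval, let $\psi_s$ be the history just before the round, and put
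$$\rho(s)=\Delta(C_y|\psi_s)/d(y).$$
Beyond the last interval, let $\psi_s$ be the final history and $\rho(s)=0$. Define $F(s)=\mathbb E\int_0^s\rho$.

A round's interval is determined before its stage 2 outcome is seen. In expectation we may therefore replace its actual gain by $\Delta(C_y|\psi)$, even when counting only the rounds that end by time $s$. This gives
$$\mathbb E|\sigma(\psi_s)|\le F(s)\le\hat\sigma(\pi).$$
Whether a history of $\pi$ is $\psi_s$ is determined by that history. Averaging Lemma 1(ii) over $\psi_s$ thus yields
$$\hat\sigma(\pi^*)\le F(s)+\mathbb E\sum_{y\in O}m(y|\psi_s).\tag{1}$$

For $s\le T$, at least one unit of budget remains at $\psi_s$, so every action is affordable. The greedy rule gives
$$\alpha\,m(y|\psi_s)\le d(y)\rho(s)\quad\text{for every }y\text{ undeleted at }\psi_s.\tag{2}$$
If the run has already ended, no undeleted action remains and (2) is vacuous.

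**(a)** The revisiting version deletes only refused actions, so it never deletes an action in $O$. The actions in $O$ cost at most $B_1$ in total. By (1) and (2),
$$\hat\sigma(\pi^*)\le F(s)+\frac{B_1}{\alpha}\,\mathbb E\rho(s)\qquad(0\le s\le T).$$
Lemma 2 gives $\hat\sigma(\pi)\ge F(T)\ge(1-e^{-\alpha T/B_1})\,\hat\sigma(\pi^*)$.

**(b)** Since $\pi^*$ is standard, we may assume that $O$ consists of actions $y_u=(u,d_u)$ for distinct agents $u$. Fix a realization and put
$$w_u=\alpha\,m(y_u|\psi_T)/d_u.$$
Let $r$ be the largest $w_u$ among agents not recruited in $\psi_T$, or $0$ if there are none.

The action $y_u$ remains undeleted until $u$ is recruited. By (2) and Lemma 1(i), $\rho(s)\ge w_u$ whenever $s\le T$ and $u$ is not recruited in $\psi_s$. In particular, $\rho\ge r$ on $[0,T]$.

Each agent with $w_u>r$ is recruited in $\psi_T$. Her interval lies in $[0,T)$, has length at least $d_u$, and satisfies $\rho\ge w_u$. These intervals are disjoint, so
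$$\int_0^T\rho\;\ge\;Tr+\sum_{u\in X}d_u(w_u-r)^+.$$
On the other hand,
$$\alpha\sum_{y\in O}m(y|\psi_T)=\sum_{y_u\in O}d_uw_u\le B_1r+\sum_{u\in X}d_u(w_u-r)^+\le\frac1\tau\int_0^T\rho.$$
Taking expectations and using (1) at $s=T$, we obtain
$$\hat\sigma(\pi^*)\le\Big(1+\frac1{\alpha\tau}\Big)F(T)\le\Big(1+\frac1{\alpha\tau}\Big)\hat\sigma(\pi).\qquad∎$$

*Remark.* Suppose instead that each agent has a single allocation, fixed in advance for all policies. Then the spread is a set function, as the proof in [1] requires. A recruited agent has $m=0$, so (2) also holds for her actions. Under that restriction, the proof of (a) gives $1-e^{-\tau}$ for the single-visit version too.

### S2.4 Proof of Lemma 3

In each realization, an item covers the new users that its offer would influence, and a set of items covers their union. So $f$ is an average of coverage functions. It is monotone and submodular, with $f(\emptyset)=0$.

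Let $L$ be an optimal feasible set, so that $f(L)=m(y|\psi)$. We may assume $L\ne\emptyset$. Take $S_0\subsetneq L$, let $S$ be its completion, and let $z$ be a costliest item of $L\setminus S_0$. We claim that
$$f(S)-f(S_0)\ge\beta\big(f(L\setminus\{z\})-f(S_0)\big).\tag{3}$$

Put $P=L\setminus(S_0\cup\{z\})$ and $K=b(y)-d(S_0)-d(z)\ge d(P)$. The claim is trivial if $P=\emptyset$, so assume $K>0$.

Lay the items added to $S_0$ end to end by cost. Let $h(s)$ be the marginal gain per cost of the item at position $s$, and let $S_s$ be the set just before it is added. Beyond the last item, take $h=0$ and $S_s=S$. For $s<K$, every item of $P\setminus S_s$ still fits. Submodularity and the greedy rule give
$$f(L\setminus\{z\})\le f(S_s)+Kh(s)\le f(S_0)+\int_0^sh+Kh(s).$$
Lemma 2 with $t=K$ proves (3).

For GS, take $S_0=\emptyset$. Then
$$f(L)\le f(L\setminus\{z\})+f(\{z\})\le f(S)/\beta+f(\{z\}),$$
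which is at most $1+1/\beta$ times the value returned.

For MGS, the output is optimal if $|L|\le3$. Otherwise, choose three items of $L$ successively, each of largest marginal gain, and call this set $S_0$. By submodularity, $z$ adds at most $f(S_0)/3$ to any superset of $S_0$. Hence $f(L\setminus\{z\})\ge f(L)-f(S_0)/3$. Since $\beta<3/4$, inequality (3) gives
$$f(S)\ge\beta f(L)+(1-4\beta/3)f(S_0)\ge\beta f(L).\qquad∎$$

### S2.5 Proof of Theorems 2–4

The guarantees in Theorems 2 and 4 are Theorem 1 with $\alpha=1$ and $\alpha=\beta$, respectively. The negative assertions are proved in S1.1 and S1.2.

For Theorem 3, take $\alpha=\beta/(1+\beta)>0.387$. Since $\alpha\ge\beta/2$, Theorem 1(a) settles the revisiting version. For the single-visit version, note that $e^{\beta/2}<1.372<1+\alpha$. By convexity, $e^{\beta\tau/2}\le1+\alpha\tau$ for $0\le\tau\le1$. Therefore
$$\frac{\alpha\tau}{1+\alpha\tau}=1-\frac1{1+\alpha\tau}\ge1-e^{-\beta\tau/2},$$
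and Theorem 1(b) completes the proof. ∎
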